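# Rigidity of KKT-Preserving Reparameterizations of Simplicial Product Spaces: The Hadamard Map and Its Division Algebra Analogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider proper smooth maps from a manifold onto a product of simplices such that, for every objective, the second-order critical points on the manifold are exactly the preimages of the weak second-order Karush–Kuhn–Tucker (KKT) points. The Hadamard map and its elementwise convex generalizations have this property, and we ask which other maps do. Those that add no dimensions turn out to be the Hadamard map, up to coverings and a change of variables. Those that add dimensions but keep vertex minimizers nondegenerate must multiply the dimension of each simplex with at least four vertices by 1, 2 or 4. These factors come from the real, complex and quaternionic Hadamard maps, and the octonions give one more factor, 8, for triangles. When non-isolated minimizers are allowed, we prove a sharp lower bound on the dimensions of the solution sets that overparameterization of a simplex creates.

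## 1 Introduction

Mixture estimation, probabilistic tensor decomposition and discretized curve registration all lead to problems of the form

$$\min_{v\in\mathcal F} f(v),\qquad \mathcal F=\Delta^{n_1}\times\dots\times\Delta^{n_L}\times\mathbb R^q. \tag{$P_{\rm simplex}$}$$

We write $\Delta^n=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1^Tx=1\}$ and assume $n_l\ge2$. Thus $\mathcal F$ has dimension $d+q$, where $d=\sum_l(n_l-1)$. A smooth map $\varphi$ from a manifold $\mathcal M$ onto $\mathcal F$ removes the inequality constraints and gives the Riemannian problem

$$\min_{\theta\in\mathcal M} f(\varphi(\theta)). \tag{$P_{\rm smooth}$}$$

The standard choice is the Hadamard map $\theta\mapsto\theta\odot\theta$ on a sphere. Levin et al. [11] showed that it sends second-order critical points to KKT points. Li et al. [12] showed that these critical points correspond exactly to the weak second-order KKT points, and that nondegenerate minimizers stay nondegenerate. Ding and Wright [6] treat squared slack variables in the same way.

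Kumar et al. [10] asked whether other transformations preserve KKT points. They extended the correspondence to products of simplices and to every elementwise map $\psi\ge0$ with $\psi(0)=0$ and $\psi''>0$. Each of these results verifies the correspondence for a given formula. To our knowledge, the converse question has not been studied: *what does the correspondence force on $\mathcal M$ and $\varphi$?* We assume no elementwise structure, product structure, convexity or symmetry.

**Contributions:**

- We list all proper KKT-preserving reparameterizations of the smallest possible dimension (Theorem 4.1). For one simplex $\Delta^n$ with $n\ge3$ there are exactly two: the Hadamard map on the sphere and on real projective space.
- We determine exactly which dimensions are possible when vertex minimizers must stay nondegenerate (Theorem 4.2). For $\Delta^n$ with $n\ge4$ they are $n-1$, $2(n-1)$ and $4(n-1)$. For $\Delta^3$ they are $2,4,8,16$.
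- We then allow minimizers of linear objectives to form Morse–Bott manifolds. For $\Delta^n$ with $n\ge4$, the dimensions of the fibers over the vertices must add up to at least $\dim\mathcal M-4(n-1)$, and this is sharp (Theorem 4.3).
- We show that all three results fail if second-order critical points are only required to map to first-order KKT points (Remark 4.2).

Once the local structure has been extracted from the KKT conditions, we use ideas from topology. The covering argument for Theorem 4.1 is the usual one for reflection orbifolds, and the resulting manifolds are familiar from [4, 5]. Theorem 4.2 uses theorems of Adams [2] and James [8]. Its closest precedent is the work of Eells and Kuiper [7] on Morse functions with three critical points. Theorem 4.3 uses periodicity theorems developed for positively curved manifolds [9, 13, 16].

## 2 Reparameterizations of $(P_{\rm simplex})$

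Smooth means $C^\infty$, and manifolds have no boundary. A point $v\in\mathcal F$ is a *weak second-order KKT point* if $\nabla f(v)^T(v'-v)\ge0$ for all $v'\in\mathcal F$ and $\nabla^2f(v)$ is positive semidefinite along the smallest face containing $v$. This is the multiplier-free form of the definition in [10]. A point of $\mathcal M$ is *second-order critical* if $f\circ\varphi$ has zero gradient and positive semidefinite Hessian there.

**Definition 2.1.** A *reparameterization* is a smooth, proper, surjective map $\varphi:\mathcal M\to\mathcal F$ with $\mathcal M$ connected. It is *KKT-preserving* if, for all $f\in C^2$ and $\theta\in\mathcal M$, the point $\theta$ is second-order critical if and only if $\varphi(\theta)$ is a weak second-order KKT point. Two reparameterizations are *equivalent* if they differ by a diffeomorphism of their domains.

For $q=0$, properness means that $\mathcal M$ is compact. We write $m=\dim\mathcal M$.

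Let $I=I_1\sqcup\dots\sqcup I_L$ index the simplex coordinates $v^i$, and let $w\in\mathbb R^q$ be the Euclidean block. A *support* is a subset of $I$ that meets every $I_l$. A minimal support $V$ has one element in each block. We call the point with support $V$ and $w=0$ the *vertex* $V$.

Let $V(i)$ be the element of $V$ in the block of $i$. On $\mathcal F_V=\{v: v^i>0\text{ for }i\in V\}$ define

$$y_i=v^i/v^{V(i)},\qquad i\notin V.$$

Then $(y,w)$ is a face-preserving diffeomorphism from $\mathcal F_V$ onto $\mathbb R^d_{\ge0}\times\mathbb R^q$. We use the same letters for these functions and their compositions with $\varphi$.

**Example 2.1 (Real Hadamard map).** For $n_l\ge3$, let $\mathcal S_l=\mathbb S^{n_l-1}$ and $h_l(\theta)=\theta\odot\theta$, and let $W_l$ be the group of coordinate sign changes. For $n_l=2$ we unroll the circle:

$$\mathcal S_l=\mathbb R,\qquad h_l(t)=(\cos^2t,\sin^2t),\qquad W_l=\{t\mapsto\pm t+j\pi:\ j\in\mathbb Z\}.$$

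Put $\mathcal S=\prod_l\mathcal S_l\times\mathbb R^q$, $h=\prod_l h_l\times\mathrm{id}$ and $W=\prod_lW_l$. The manifold $\mathcal S$ is simply connected, and the fibers of $h$ are the orbits of $W$. Each subgroup $\Gamma\le W$ of finite index that acts freely gives a reparameterization $h_\Gamma:\mathcal S/\Gamma\to\mathcal F$.

**Example 2.2 (Division algebras).** For $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, map $\mathbb{KP}^{n-1}$ onto $\Delta^n$ by $v^i=|\theta^i|^2/\|\theta\|^2$. This is the diagonal of the projector $\theta\theta^*/\|\theta\|^2$. The same description maps the octonionic plane $\mathbb{OP}^2$ onto $\Delta^3$; see [3] for this plane. Finally, the height function maps any sphere $\mathbb S^k$, $k\ge1$, onto the segment $\Delta^2$.

These examples and their products are covered by charts $(w,(u_i)_{i\notin V})$ in which

$$y_i=\|u_i\|^2,\qquad u_i\in\mathbb R^{k_i}. \tag{1}$$

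The charts are given by the affine coordinates $\theta^{V(i)}=1$, by $\tan t$ and $\cot t$, and by stereographic projection.

## 3 KKT Analysis

Fix $\theta\in\mathcal M$ and choose $V$ with $\varphi(\theta)\in\mathcal F_V$. Let $A$ be the set of $i$ with $y_i(\theta)=0$. Collect the remaining $y_i$ and $w$ in a vector $z$, translated to vanish at $\theta$. In the coordinates $(z,(y_i)_{i\in A})$, the weak second-order KKT conditions at $\varphi(\theta)$ are

$$\nabla_zf=0,\qquad \beta_i:=\partial f/\partial y_i\ge0\quad(i\in A),\qquad \nabla^2_{zz}f\succeq0. \tag{2}$$

For $i\in A$, the function $y_i$ on $\mathcal M$ has a minimum at $\theta$. Hence $dy_i=0$ there, and its Hessian $H_i$ is a positive semidefinite quadratic form on $T_\theta\mathcal M$. It follows that $d(f\circ\varphi)=\nabla_zf^Tdz$. If $\nabla_zf=0$, then

$$\operatorname{Hess}(f\circ\varphi)(\xi)=\sum_{i\in A}\beta_iH_i(\xi)+dz(\xi)^T\,\nabla^2_{zz}f\;dz(\xi). \tag{3}$$

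Put $H=\sum_{i\in A}H_i$ and $K=\ker H=\bigcap_{i\in A}\ker H_i$. The following objective-free criterion is in the spirit of [11].

**Proposition 3.1.** *A reparameterization is KKT-preserving if and only if, at every $\theta$:*

*(a) the restriction of $dz$ to $K$ is surjective;*

*(b) for each $i\in A$ there is $\xi_i$ with $H_i(\xi_i)>0$ and $H_j(\xi_i)=0$ for all $j\in A\setminus\{i\}$.*

*Proof.* By (3), conditions (2) always make $\theta$ second-order critical. Suppose (a) and (b) hold and $\theta$ is second-order critical. Then (a) gives $\nabla_zf=0$, and taking $\xi\in K$ in (3) gives $\nabla^2_{zz}f\succeq0$. Adding an element of $K$ to $\xi_i$, we may assume $dz(\xi_i)=0$. Then (3) gives $\beta_i\ge0$.

If (a) fails, there is a nonzero linear form $\ell$ such that $\ell\circ dz$ vanishes on $K$. For large $c$, the objective $f=c\sum_{i\in A}y_i-\ell(z)^2$ makes $\theta$ second-order critical but violates (2). If (b) fails for $i$, then $\bigcap_{j\ne i}\ker H_j\subset\ker H_i$, so $H_i\preceq c\sum_{j\ne i}H_j$ for large $c$. In that case take $f=c\sum_{j\in A\setminus\{i\}}y_j-y_i$. Both objectives extend globally by a cutoff. ∎

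Maps of the local form (1) satisfy (a) and (b), so the examples of Section 2 are KKT-preserving.

**Remark 3.1.** Let $\varphi$ be KKT-preserving. By (a), at every point over $\mathcal F_V$ the differentials of the components of $w$ and of the *positive* $y_i$ are linearly independent. The other $dy_i$ vanish. By (b), no $v^i$ vanishes on a nonempty open set, so the preimage of the relative interior of $\mathcal F$ is dense.

We now show that (1) is forced wherever the Hessians have no common kernel along $\ker dz$.

**Proposition 3.2.** *Let $\varphi$ be KKT-preserving, and suppose that $H$ is positive definite on $\ker dz$ at $\theta$. Then there is a chart $(z,(u_i)_{i\in A})$ centered at $\theta$ in which $y_i=\|u_i\|^2$, where $u_i\in\mathbb R^{k_i}$ and $k_i=\operatorname{rank}H_i\ge1$.*

*Proof.* If $A$ is empty, $z$ itself is a chart. Otherwise put $\rho=\sum_{i\in A}y_i$.

*Step 1: the sum.* Complete $z$ to a chart $(z,x)$. By the Morse lemma with parameters, we can arrange $\rho=\|x\|^2+\eta(z)$. Where $x=0$, the differential $d\rho$ is a combination of the components of $dz$. By Remark 3.1, no $y_i$ with $i\in A$ is positive there. Hence $\eta=0$.

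Since $0\le y_i\le\|x\|^2$, Taylor's formula gives $y_i=x^TB_i(z,x)x$ with $B_i$ smooth and symmetric. The matrices $B_i^0=B_i(0,0)$ add up to the identity.

*Step 2: critical values on small spheres.* Fix $i$. For unit vectors $\omega$ put

$$g(z,r,\omega)=\omega^TB_i(z,r\omega)\,\omega .$$

This function is smooth, and equals $y_i(z,r\omega)/r^2$ for $r>0$. For $r>0$, the only possible critical values of $g(z,r,\cdot)$ are $0$ and $1$. Indeed, at a critical point there are multipliers with

$$dy_i=c\,d\rho+c'^Tdz.$$

If $0<y_i<\rho$, then another $y_j$ with $j\in A$ is positive. By Remark 3.1 we may compare the coefficients of $dy_i$ and $dy_j$, which gives both $c=1$ and $c=0$.

*Step 3: the eigenvalues.* Let $\lambda$ be an eigenvalue of $B_i^0$, with eigenspace $E$. Near the unit sphere of $E$, write $\omega=(e+a)/\sqrt{1+\|a\|^2}$ with $e\in E$, $\|e\|=1$ and $a\in E^\perp$. Then

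$$g(0,0,\omega)=\lambda+\frac{a^T(B_i^0-\lambda)a}{1+\|a\|^2}.$$

So $a=0$ is a nondegenerate critical point in $a$ for every $e$. By the implicit function theorem and compactness, the equation $\partial_ag=0$ has a smooth solution $a=\alpha(z,r,e)$ for small $(z,r)$ and all $e$, with $\alpha(0,0,e)=0$.

Let $\bar g(z,r,e)$ be the value of $g$ along this solution. Critical points of $\bar g(z,r,\cdot)$ give critical points of $g(z,r,\cdot)$. For $r>0$, the maximum and minimum of $\bar g(z,r,\cdot)$ therefore lie in $\{0,1\}$. Both tend to $\lambda$ as $(z,r)\to0$. Consequently

$$\lambda\in\{0,1\},\qquad \bar g(z,r,\cdot)\equiv\lambda\quad\text{for small }z\text{ and small }r>0. \tag{4}$$

Thus $B_i^0$ is the orthogonal projector onto a subspace $E_i$, which is nonzero by Proposition 3.1(b). Taking traces gives $\sum_i\dim E_i=\dim x$.

*Step 4: the chart.* Write $x=a+b$ with $a\in E_i$ and $b\in E_i^\perp$. The Morse lemma in $a$, with parameters $(z,b)$, gives

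$$y_i=\|u_i\|^2+\eta_i(z,b),\qquad \eta_i\ge0,\qquad \dim u_i=\dim E_i .$$

For every small $(z,b)$ there is a small $a$ at which $y_i=0$. If $b=0$, take $a=0$. Otherwise apply (4) with $\lambda=0$ and $e=b/\|b\|$. The intermediate value theorem gives $r\in[\|b\|,2\|b\|]$ with $r=\|b\|\sqrt{1+\|\alpha(z,r,e)\|^2}$, and we take $a=\|b\|\,\alpha(z,r,e)$. Hence $\eta_i=0$.

Finally, $\sum_i\|u_i\|^2=\|x\|^2$ implies $\sum_i\|du_i\|^2=\|dx\|^2$ at $\theta$. So $(z,(u_i))$ has injective differential there, and it is a chart by the dimension count in Step 3. ∎

## 4 Main Results

We begin with reparameterizations that add no variables.

**Theorem 4.1.** *Every KKT-preserving reparameterization has $m\ge d+q$. Those with $m=d+q$ are, up to equivalence, exactly the maps $h_\Gamma$ of Example 2.1. Two of these are equivalent if and only if the subgroups are conjugate in $W$.*

*Proof.* Since $\xi_i\in\ker H_j$ exactly when $j\ne i$, the vectors $\xi_i$ of Proposition 3.1 are independent modulo $K$. Hence

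$$m\ge|A|+\dim K\ge|A|+\dim z=d+q.$$

Suppose that equality holds. Then $dz$ is injective on $K$, so Proposition 3.2 applies at every point, with all $k_i=1$. Locally, $\varphi$ is the fold $\pi(z,u)=(z,u\odot u)$.

The fibers of $\varphi$ are discrete and compact, hence finite. By properness, each point of $\mathcal F$ has a neighborhood $O=\{\|z\|<\varepsilon,\ 0\le y_i<\varepsilon^2\ (i\in A)\}$ whose preimage is a disjoint union of *sheets*. A sheet is a copy of the box $\{\|z\|<\varepsilon,\ |u_i|<\varepsilon\}$ on which $\varphi=\pi$. For small $\varepsilon$, the same description holds for $h^{-1}(O)$.

Let $\tau$ be a smooth map from a connected open subset of the box to the box, with $\pi\circ\tau=\pi$. It fixes $z$, and its other components satisfy $\tau_i^2=u_i^2$. Thus $\partial\tau_i/\partial u_i=\pm1$ on a dense set. By continuity this sign is constant, so $\tau$ is a fixed sign change.

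It follows that every germ of a smooth solution of $\varphi\circ\tau=h$ extends uniquely over a sheet of $h$, and maps it diffeomorphically onto a sheet of $\varphi$. These germs therefore form a covering space of $\mathcal S$. As $\mathcal S$ is simply connected, there is a global solution $\tau:\mathcal S\to\mathcal M$. It maps sheets onto sheets and $\mathcal M$ is connected, so it is the universal covering of $\mathcal M$. Let $\Gamma$ be its deck group.

Every diffeomorphism $\gamma$ of $\mathcal S$ with $h\circ\gamma=h$ belongs to $W$. To see this, take a point over the relative interior of $\mathcal F$. There $\gamma$ agrees with some element of $W$. The two agree nearby, because $h$ is a local diffeomorphism over the relative interior, and then everywhere by unique extension.

Hence $\Gamma\le W$. It acts freely, and it has finite index because the fibers of $\varphi$ are finite. So $\varphi$ is equivalent to $h_\Gamma$. Conversely, each $h_\Gamma$ is KKT-preserving by Proposition 3.1. An equivalence between $h_\Gamma$ and $h_{\Gamma'}$ lifts to an element of $W$ conjugating $\Gamma$ to $\Gamma'$, and every such element descends to an equivalence. ∎

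**Remark 4.1.** Suppose all $n_l\ge3$. Then $W$ is finite and abelian, and $\Gamma$ acts freely exactly when each of its nonidentity elements equals $-\mathrm{Id}$ on some block. For $L=1$ and $q=0$, this leaves only $\mathbb S^{n-1}$ and $\mathbb{RP}^{n-1}$. In general, the fold at a vertex shows that interior points have at least $2^d$ preimages. For $q=0$, the quotients attaining $2^d$ are the small covers of [5], which are described in [4].

We next allow $m>d+q$. A nondegenerate interior minimizer then lifts to a whole fiber of minimizers, but vertex minimizers may remain nondegenerate. Call $\varphi$ *nondegenerate at the vertices* if the following holds for every $f$: whenever (2) holds at a vertex with all $\beta_i>0$ and $\nabla^2_{zz}f\succ0$, the Hessian of $f\circ\varphi$ is positive definite at every preimage of that vertex. By (3), this says precisely that the hypothesis of Proposition 3.2 holds over the vertices.

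**Theorem 4.2.** *A KKT-preserving reparameterization of dimension $m$ that is nondegenerate at the vertices exists if and only if*

$$m=q+\sum_{l=1}^Lk_l(n_l-1),\qquad k_l\in\begin{cases}\{1,2,4\},&n_l\ge4,\\ \{1,2,4,8\},&n_l=3,\\ \{1,2,3,\dots\},&n_l=2.\end{cases}$$

*Moreover, every such map has the form (1) near each preimage of each vertex, with $k_i=k_l$ for $i\in I_l$, for one fixed admissible tuple $(k_1,\dots,k_L)$.*

We use two classical results. An *H-space structure* on $\mathbb S^{k-1}$ is a continuous multiplication with a two-sided unit up to homotopy. For $k\ge2$, such a structure exists only if $k\in\{2,4,8\}$ (Adams [2]). No such structure on $\mathbb S^7$ is associative up to homotopy (James [8]).

*Proof.* Products of the maps in Example 2.2, times $\mathbb R^q$, realize all the listed dimensions. Conversely, let $\varphi$ be as in the statement. For a support $S$, put

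$$U_S=\{\theta\in\mathcal M: v^i>0\text{ for all }i\in S\}.$$

We compute the homotopy type of $U_S$ from each vertex contained in $S$ and compare the answers.

*Step 1: retraction towards a vertex.* Let $V\subset S$ be a vertex and put $\rho_V=\sum_{i\notin V}y_i+\|w\|^2$. We claim that, for all $\varepsilon>0$,

$$U_S\cap\{\rho_V<\varepsilon\}\hookrightarrow U_S\quad\text{is a homotopy equivalence.} \tag{5}$$

By Remark 3.1, at each point of $U_S$ some tangent vector has $dy_i=-y_i$ for all $i\notin V$ and $dw=-w/2$. It satisfies $d\rho_V=-\rho_V$. Also, $(y_i)_{i\in S\setminus V}$ is a submersion on $U_S$. Extending these vectors locally and using a partition of unity, we obtain a vector field $\xi$ on $U_S\cap\{\rho_V>0\}$ with

$$dy_i(\xi)=-y_i\quad(i\in S\setminus V),\qquad -2\rho_V<d\rho_V(\xi)<-\rho_V/2 .$$

On bounded time intervals, $\rho_V$ and these $y_i$ stay bounded and bounded away from zero. By properness the flow is complete. Each trajectory crosses each positive level of $\rho_V$ once, transversally. The flow therefore deformation retracts both sets in (5) onto $U_S\cap\{\rho_V\le\varepsilon/2\}$, proving the claim.

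For small $\varepsilon$, Proposition 3.2 and properness show that $\{\rho_V<\varepsilon\}$ is a disjoint union of balls $\|w\|^2+\sum_i\|u_i\|^2<\varepsilon$, one for each preimage of the vertex. In such a ball, $U_S$ is given by $u_i\ne0$ for $i\in S\setminus V$. On this set the map

$$\big(u_i/\|u_i\|\big)_{i\in S\setminus V} \tag{6}$$

is a homotopy equivalence onto $\prod_{i\in S\setminus V}\mathbb S^{k_i-1}$.

*Step 2: the $k_i$ depend only on the block.* Fix a component $C$ of $U_I$, and let $C_S$ be the component of $U_S$ containing it. By (5), $C_V$ contains exactly one of the balls. Denote the numbers $k_i$ of that ball by $k(V,i)$. For $S\supset V$, the Poincaré polynomial of $C_S$ is

$$\prod_{i\in S\setminus V,\ k(V,i)\ge2}\big(1+t^{k(V,i)-1}\big).$$

The factors can be read off successively from the lowest nonconstant term, and $|S\setminus V|=|S|-L$. So the multiset $\{k(V,i):i\in S\setminus V\}$ depends only on $S$.

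For $|S|=L+1$, this assigns a number to each edge of the product of simplices. For $|S|=L+2$, it says that the two edges meeting at a corner of a two-dimensional face carry the same pair of numbers at every corner. Hence the three edges of a triangle carry equal numbers, as do opposite edges of a square. All edges in the direction of block $l$ thus carry one number $k_l$.

The tuple $(k_l)$ does not depend on $C$. Indeed, $U_I$ is dense, so each component of each $U_V$ contains a component of $U_I$, and its ball determines the tuple. If two such open sets meet, they contain a common component of $U_I$ and have the same tuple. These sets cover the connected manifold $\mathcal M$. Counting coordinates in (1) now gives $m=q+\sum_lk_l(n_l-1)$.

*Step 3: a triangle gives a multiplication.* Fix $l$ with $n_l\ge3$ and $k=k_l\ge2$, and put $\Sigma=\mathbb S^{k-1}$. Label the elements of $I_l$ by $0,1,2,\dots$, and let $T$ contain one index from each other block. For nonempty $J\subset I_l$ write $X_J=C_{T\cup J}$. For each pair $a\neq b$, choose a homotopy equivalence $p_{ab}=p_{ba}:X_{ab}\to\Sigma$. Then, for every $a\in J$,

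$$(p_{ab})_{b\in J\setminus\{a\}}:X_J\to\Sigma^{|J|-1}\quad\text{is a homotopy equivalence.} \tag{7}$$

Indeed, by (5) we may restrict to the ball at the vertex $T\cup\{a\}$. There $p_{ab}$ is homotopic to $u_b/\|u_b\|$ followed by a self-equivalence of $\Sigma$, so (7) reduces to (6).

For $a<b<c$, (7) gives a map $\mu_{abc}:\Sigma\times\Sigma\to\Sigma$ with

$$p_{ac}\simeq\mu_{abc}(p_{ab},p_{bc})\quad\text{on }X_{abc}.$$

Let $e_{ab}$ be the pullback by $p_{ab}$ of a fixed generator of $H^{k-1}(\Sigma;\mathbb Z)$. By (7), any two of $e_{ab},e_{bc},e_{ac}$ form a basis of $H^{k-1}(X_{abc};\mathbb Z)$. Therefore

$$e_{ac}=\pm e_{ab}\pm e_{bc}, \tag{8}$$

and the two signs are the degrees of $\mu_{abc}$ on the two axes of $\Sigma\times\Sigma$. Composing $p_{02}$ and $p_{12}$ with reflections if necessary, we get $e_{02}=e_{01}+e_{12}$. Then $\mu_{012}$ has degree one on both axes, so it is an H-space structure. By Adams' theorem, $k\in\{2,4,8\}$.

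*Step 4: a tetrahedron gives associativity.* Suppose $n_l\ge4$ and $k=8$. Reflecting $p_{13},p_{23},p_{03}$ if necessary, we arrange $e_{13}=e_{12}+e_{23}$ and $e_{03}=e_{01}\pm e_{13}$.

By (7), $X_{0123}\simeq\Sigma^3$, and $e_{01},e_{12},e_{13}$ form a basis in degree seven. So do $e_{01},e_{12},e_{23}$. These classes generate the cohomology ring, so $(p_{01},p_{12},p_{23})$ is a homotopy equivalence by Whitehead's theorem. Comparing

$$e_{03}=e_{01}\pm(e_{12}+e_{23})\qquad\text{and}\qquad e_{03}=\pm(e_{01}+e_{12})\pm e_{23}$$

shows that all signs in (8) are positive for the four triangles. Their maps $\mu_{abc}$ are thus H-space structures. Expressing $p_{03}$ in two ways gives

$$\mu_{023}\big(\mu_{012}(x_1,x_2),x_3\big)\simeq\mu_{013}\big(x_1,\mu_{123}(x_2,x_3)\big)\quad\text{on }\Sigma^3. \tag{9}$$

We argue as for the generalized associativity equation of quasigroups [1]. Freezing $x_1$, $x_2$ and $x_3$ in turn gives $\mu_{023}\simeq\mu_{123}$, $\mu_{023}\simeq\mu_{013}$ and $\mu_{012}\simeq\mu_{013}$. So (9) makes $\mu_{012}$ homotopy associative on $\mathbb S^7$, contradicting James' theorem. ∎

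Fast local convergence does not require isolated minimizers. Say that $\varphi$ has *Morse–Bott minimizers* if, for every linear $f$, the minimizers of $f\circ\varphi$ form a smooth submanifold whose tangent spaces are the kernels of the Hessian. Components may have different dimensions. This condition is equivalent to a local Polyak–Łojasiewicz inequality [14]. The factor 4 remains a limit in this wider setting.

**Theorem 4.3.** *Let $n\ge4$, and let $\varphi:\mathcal M\to\Delta^n$ be KKT-preserving with Morse–Bott minimizers. Then the fiber over the $a$-th vertex is a manifold of a single dimension $t_a$, and*

$$\sum_{a=1}^nt_a\ \ge\ m-4(n-1).$$

*Equality is attained for every multiple $m$ of $4$ with $m\ge4(n-1)$.*

We use the following theorem of Nienhaus [13, Theorem B], whose simply connected case is due to Wilking [16] and Kennard [9]. Let $M$ be a closed connected orientable $m$-manifold. Let $N$ be a closed orientable submanifold of positive codimension $k\le m/3$ whose inclusion is $(\dim N)$-connected. Then $H^*(M;\mathbb Q)$ is 4-periodic. In particular, multiplication by some class of degree four maps $H^j(M;\mathbb Q)$ onto $H^{j+4}(M;\mathbb Q)$ for $0\le j<m-4$.

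*Proof.* Put $N_a=\{v^a=0\}$ and $Z_a=\{v^a=1\}$. The function $v^a$ is Morse–Bott along both sets, and by Proposition 3.1(a) it has no other critical points. Its gradient flow gives deformation retractions

$$\mathcal M\setminus N_a\simeq Z_a,\qquad \mathcal M\setminus Z_a\simeq N_a. \tag{10}$$

*Step 1: codimensions add.* Let $Z$ be a component of $Z_a$. Use the coordinates $y_b$ of the vertex $a$, and put $\rho=\sum_{b\ne a}y_b$. The functions $\rho$, $y_b$ and $\rho-y_b$ are linear objectives divided by $v^a>0$, so they are Morse–Bott along their zero sets. By the Morse–Bott lemma, a neighborhood of $Z$ is a disc bundle in a Euclidean vector bundle $\nu$, with $\rho=\|x\|^2$.

On the unit sphere bundle $S(\nu)$, put $g_r(\omega)=y_b(r\omega)/r^2$. As $r\to0$, these functions converge uniformly to $g_0(\omega)=\omega^TB_b\omega$. Here the $B_b$ are positive semidefinite endomorphisms of $\nu$ that add up to the identity, and $\operatorname{rank}B_b$ is the codimension of $N_b$ along $Z$. As in Step 2 of Proposition 3.2, $g_r$ has no critical value in $(0,1)$ for $r>0$. So all inclusions between the sets $\{g_r<s\}$, $0<s<1$, are homotopy equivalences.

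By the Morse–Bott property, $E^0=\ker B_b$ and $E^1=\ker(\mathrm{Id}-B_b)$ have constant rank. By compactness, all other eigenvalues lie in some interval $[\delta,1-\delta]$ with $\delta>0$. Shrinking the components along the larger eigenvalues deformation retracts $\{g_0<s\}$

- onto $S(E^0)$ for $0<s<\delta$, and
- onto $S((E^1)^\perp)$ for $1-\delta<s<1$.

For small $r$, in either range we can choose levels with

$$\{g_0<s_1\}\subset\{g_r<s_2\}\subset\{g_0<s_3\}\subset\{g_r<s_4\}.$$

Both composites of two consecutive inclusions are homotopy equivalences, so the middle inclusion is one too. Hence $S(E^0)\simeq S((E^1)^\perp)$. Homotopy equivalent closed manifolds have equal dimension, so $E^0=(E^1)^\perp$ and $B_b$ is a projector. Taking traces gives

$$\operatorname{codim}Z=\sum_{b\ne a}\operatorname{codim}N_b\quad\text{along }Z. \tag{11}$$

*Step 2: reduction to one integer.* By (11), each component of $Z_a$ has codimension at least $n-1\ge3$. So $\mathcal M\setminus Z_a$ is connected, and by (10) so is $N_a$. Let $k_a$ be its codimension, and put $\sigma=\sum_bk_b-m$. By (11), every component of $Z_a$ has dimension $t_a=k_a-\sigma$. Therefore

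$$\sum_at_a=m-(n-1)\sigma,$$

and it remains to prove $\sigma\le4$.

*Step 3: periodicity.* Suppose $\sigma\ge5$, and choose $a$ with $k=k_a$ minimal. Then $k\ge5$, and $m\ge3k$ by (11). By general position and (10), the inclusion $N_a\hookrightarrow\mathcal M$ is $(m-t_a-1)$-connected, where $m-t_a-1\ge m-k=\dim N_a$. In particular it is an isomorphism on fundamental groups. Passing to a finite cover, which changes neither the hypotheses nor the dimensions, we may assume that $\mathcal M$ and $N_a$ are orientable.

With rational coefficients, the Thom isomorphism and (10) give exact sequences

$$H^{j-1}(Z_a)\to H^{j-k}(N_a)\to H^j(\mathcal M)\to H^j(Z_a).$$

Since $\dim Z_a\le k-5$, taking $j=k$ gives $H^k(\mathcal M)\ne0$, while taking $j=k-4$ gives $H^{k-4}(\mathcal M)=0$. This contradicts 4-periodicity.

*Step 4: sharpness.* For $p\ge n-1$, split the homogeneous coordinates of $\mathbb{HP}^p$ into $n$ nonempty groups $\theta_1,\dots,\theta_n$, and put $v^a=\|\theta_a\|^2/\|\theta\|^2$. Locally this map has the form (1) with additional variables on which it does not depend, so it is KKT-preserving. Linear objectives lift to Rayleigh quotients, which have Morse–Bott minimizers. Here $\sum_ak_a=4(p+1)$ and $m=4p$, so $\sigma=4$. ∎

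**Remark 4.2.** All three theorems need the full second-order correspondence. Suppose we only ask that second-order critical points map to first-order KKT points.

- For any $m\ge n-1$, map $\mathbb{RP}^m$ to $\Delta^n$ by $[\theta]\mapsto\sum_j(\theta^j)^2c_j/\|\theta\|^2$. Here $c_1,\dots,c_n$ are the vertices and the other $c_j$ are the barycenter. This is a Hadamard map followed by a linear surjection between simplices, so it has the weaker property. It has Morse–Bott minimizers, and each vertex has a single, nondegenerate preimage. Thus Theorems 4.2 and 4.3 fail.
- View $\mathbb S^2$ as the Riemann sphere with poles $\pm(1,1,1)/\sqrt3$, and apply $\zeta\mapsto\zeta^2$ followed by the Hadamard map. At a pole, the Hessian of the lifted objective has the form $\operatorname{Re}(c\zeta^2)$. It is indefinite unless the barycenter is a KKT point, so the weaker property holds. This map is branched over an interior point, so Theorem 4.1 fails.

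## 5 Applications

### 5.1 Application 1: Elementwise Maps and Their Legendre Transforms

Let $\psi\ge0$ be smooth with $\psi(0)=0$ and $\psi''>0$, as in [10]. By Theorem 4.1, the resulting reparameterization is equivalent to some $h_\Gamma$. In this case the equivalence is explicit:

$$\chi(t)=\operatorname{sign}(t)\sqrt{\psi(t)}=t\Big(\int_0^1(1-s)\,\psi''(st)\,ds\Big)^{1/2}.$$

This function is smooth and unbounded in both directions, with $\chi'(0)>0$ and $2\chi\chi'=\psi'$. So it is a diffeomorphism of $\mathbb R$. Applied elementwise, it turns the $\psi$-map into the Hadamard map on a product of spheres. The same holds for the Legendre transforms in [10], which satisfy the same hypotheses.

Equivalent maps can still give different algorithms, since they carry different metrics. Theorem 4.1 shows that this is the only freedom, even for maps that couple coordinates or blocks. In minimal dimension, the Riemannian gradient flow of any KKT-preserving reparameterization lifts to the gradient flow of $f\circ h$ on $\mathcal S$, for a metric that does not depend on $f$.

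### 5.2 Application 2: Minimizing the Entries of a Tensor

The smallest entry of an $n_1\times\dots\times n_L$ tensor is the minimum of its multilinear form on $\prod_l\Delta^{n_l}$ [15]. If the entries are distinct, every vertex that is a KKT point has strictly positive multipliers. Theorem 4.2 therefore lists the dimensions in which one KKT-preserving map can keep all such solutions nondegenerate for all such tensors. For $4\times4\times4$ tensors they are

$$9,\ 12,\ 15,\ 18,\ 21,\ 24,\ 27,\ 30,\ 36 .$$

In any other dimension, (3) shows that there is a vertex preimage at which the lifted Hessian is singular for every objective.

## 6 Conclusion

Preserving weak second-order KKT points determines a reparameterization of minimal dimension up to coverings and a change of variables. In higher dimensions, nondegeneracy at the vertices permits only the dimensions and vertex models of the division algebra Hadamard maps, with spheres of any dimension allowed for binary blocks.

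Two questions remain open. We have not classified the maps of Theorem 4.2 up to global equivalence when some $k_l>1$. Theorem 4.3 also excludes the triangle, where $\mathbb{OP}^2$ shows that the constant would have to be at least 8.
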